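# A Sharp Threshold of $3r+3$ Time Points for Unbiased HDLSS Tests of Serial Independence against Discrete Markov Chains of Order $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Liu, Han and Zhou (2025) showed that serial independence can be tested consistently in the high-dimension-low-sample-size (HDLSS) regime, where the number $n$ of time points is fixed and the dimension $p$ diverges. They assume that average similarity decreases with the lag, which prevents coordinates from cancelling one another. We determine how many time points exclude cancellation without such an assumption. Our coordinates are independent stationary Markov chains of order $r$ with positive transition probabilities. Each has its own law and its own finite state space, of unrestricted size. For every $r$, the answer is $3r+3$. From that length on, an explicit randomized test is strictly unbiased, and it is consistent when many more than $\sqrt p$ coordinates follow any fixed dependent chain. With $3r+2$ time points, every unbiased test, in every dimension, has worst-case power equal to its level against relabelled copies of one explicit dependent chain. At that length no test, biased or unbiased, attains the $\sqrt p$ boundary.

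## 1 Introduction

Let $X_t=(X_{t1},\dots,X_{tp})$, $t=1,\dots,n$, be a stationary sequence, and consider

$$
\mathsf H_0:\ X_1,X_2,\dots\text{ are i.i.d.}\qquad\text{vs.}\qquad \mathsf H_a:\ X_1,X_2,\dots\text{ are dependent.}
$$

High-dimensional tests for this problem are usually built from autocorrelations (Chang et al., 2017, 2026) or from kernel measures of lagged dependence (Li et al., 2026). The WISE test of Zhu et al. (2025) sums pairwise similarities with lag weights. Its distinctive guarantee, their Theorem 5, is consistency as $p\to\infty$ for a fixed and sufficiently large $n$. That theorem requires the limiting mean similarity to decrease strictly with the lag.

Such a condition is needed because the centered WISE statistic, with an additive similarity, is a sum of one term per coordinate. The means of these terms can have either sign. For example, take symmetric binary Markov chains with lag-one correlation $1/2$ in three quarters of the coordinates and $-1/2$ in the rest. The average correlations at lags one and two both equal $1/4$. For $n=3$, centered WISE then has mean zero, although every coordinate is dependent.

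We ask whether a different statistic can exclude this cancellation, and how large $n$ must be. For a sum over coordinates, this calls for a function of $n$ consecutive observations whose mean is zero under independence and positive otherwise. For a general test, the corresponding requirement is unbiasedness.

Hoeffding (1948) constructed a function of this kind from five i.i.d. observations for bivariate independence. The closest general theory is that of McCormack (2025), who studies the smallest sample size admitting an unbiased test of an algebraic hypothesis and bounds it using sums of squares. His setting is i.i.d. multinomial sampling. Short heterogeneous Markov panels have been studied through the identification of finite mixtures (Kasahara and Shimotsu, 2009; Higgins and Jochmans, 2023) and for binary first-order chains (Browning and Carro, 2014). We allow any order and bound neither the number of types nor the number of states.

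We obtain three results for independent, finite-valued coordinates with positive transition probabilities. First, a signed sum of four indicators on $3r+3$ time points has positive mean under every dependent chain of order $r$. A direct sum of squares uses $4r+2$ points, and an entropy identity gives the reduction. Second, $3r+2$ points do not suffice for any label-invariant function, whether or not it is a sum of squares. The proof rests on the combinatorics of repeated factors in short words. Third, $3r+3$ is the exact threshold both for HDLSS consistency of unbiased tests and for attaining the $\sqrt p$ detection boundary with arbitrary tests.

Section 2 defines the model and the test, and Section 3 states the results. Section 4 compares the test with WISE on the extremal example, and Section 5 concludes. The proofs are in the Supplementary Material.

## 2 Method

### 2.1 Model

Fix $r\ge1$ and $\alpha\in(0,1)$. Let $\mathcal M_r$ be the set of stationary Markov chains of order at most $r$ that live on a finite set $A\subset\mathbb N$ and have all transition probabilities positive on $A$. For $w=(w_0,\dots,w_r)\in A^{r+1}$, let $q(w)$ be the probability that $w_r$ follows $(w_0,\dots,w_{r-1})$. We write $P(x)$ for the stationary probability of a word $x$.

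A *panel* consists of independent series $Y_k=(X_{1k},\dots,X_{nk})$ with laws $P_k\in\mathcal M_r$, $k=1,\dots,p$. It satisfies $\mathsf H_0$ when every $P_k$ is i.i.d. A level-$\alpha$ test is *unbiased* if its power is at least $\alpha$ on all other panels. It is *strictly unbiased* if its power exceeds $\alpha$ there.

A function on $\mathbb N^n$ is *label-invariant* if it depends only on which of its arguments are equal. A *copy* of a chain is its image under a permutation of $\mathbb N$.

### 2.2 Test statistic

Write $y[t]=(y_t,\dots,y_{t+r-1})$. For $n\ge 3r+3$, define

$$
\phi_r(y)=\sum_{a,b\in\{0,1\}}(-1)^{a+b}\,\mathbf 1\big\{y[1]=y[r+a+2],\ \ y[r+a+1]=y[2r+a+b+2]\big\}. \tag{1}
$$

To read (1), take a word $w$ of length $r+1$, and let $u$ and $v$ be its last and first $r$ letters. The four events say that, for some $w$, the series starts with

$$
u\,w\,v,\qquad u\cdot w\,v,\qquad u\,w\cdot v,\qquad u\cdot w\cdot v,
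$$

where a dot stands for an arbitrary letter.

Given the data, draw independent Bernoulli variables $B_k$ with success probabilities $1/2+\phi_r(Y_k)/4$. Let $\psi^\circ$ be the exact one-sided binomial test of size $\alpha$ that rejects for large $\sum_kB_k$, calibrated by $\mathrm{Bin}(p,1/2)$.

### 2.3 An extremal alternative

Let $A_*=\{1,\dots,2r+2\}$. Put $g_i=\mathbf 1_{\{2i+1\}}-\mathbf 1_{\{2i+2\}}$ for $0\le i\le r$, and $N(w)=\prod_{i=0}^r g_i(w_i)$. Fix $\varepsilon\in(0,1)$, and let $P^*\in\mathcal M_r$ have transition probabilities

$$
q^*(w)=\frac{1+\varepsilon N(w)}{2r+2}.
$$

This chain is dependent. Since $g_0$ and $g_r$ sum to zero, its blocks of length $r$ are uniform. Hence, for $n\ge r$,

$$
P^*(y_1,\dots,y_n)=(2r+2)^{-n}\prod_{t=1}^{n-r}\{1+\varepsilon N(y_t,\dots,y_{t+r})\}. \tag{2}
$$

The $g_i$ have disjoint supports. Therefore $N$ vanishes on any window with a repeated letter, and it cannot be nonzero on two different overlapping windows.

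## 3 Theoretical Properties

### 3.1 Positivity of the mean

For $x\in A^\ell$, define the cyclic weight

$$
C_\ell(x)=\prod_{t=1}^{\ell}q(x_t,\dots,x_{t+r}),
$$

with indices taken modulo $\ell$.

**Theorem 1.** *For every $P\in\mathcal M_r$,*

$$
D(P):=\mathrm E_P\phi_r=\sum_{w\in A^{r+1}}\frac{P(w_1,\dots,w_r)}{q(w)}\Big\{C_{r+1}(w)-\sum_{x\in A}C_{r+2}(wx)\Big\}^2 . \tag{3}
$$

*Moreover, $D(P)=0$ if and only if $P$ is i.i.d.*

**Remark 1.** The direct approach compares $P(uv)$ with $P(u\cdot v)$ for all blocks $u,v$ of length $r$. Squaring these differences uses the word $u\cdot v\,u\cdot v$, of length $4r+2$. Formula (3) checks only $|A|^{r+1}$ of the $|A|^{2r}$ equations. Theorem 1 shows that these already force independence.

### 3.2 A matching lower bound

**Theorem 2.** *Let $n\le3r+2$, and let $\phi:\mathbb N^n\to\mathbb R$ be label-invariant. Suppose that $\mathrm E_P\phi\ge0$ for all $P\in\mathcal M_r$, with equality whenever $P$ is i.i.d. Then $\mathrm E_{P^*}\phi=0$.*

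**Remark 2.** Although $P^*$ has only $2r+2$ states, the proof uses nonnegativity on chains with arbitrarily many states. It does not give the threshold for a small alphabet fixed in advance.

### 3.3 Consistency analysis

The next two theorems do not assume that the test is label-invariant or additive over coordinates.

**Theorem 3 (Unbiased tests).** *Consider the panels of Section 2.1.*

*(a) If $n\ge3r+3$, then $\psi^\circ$ has size $\alpha$ and is strictly unbiased for every $p$. Its power tends to one whenever $p^{-1/2}\sum_{k\le p}D(P_k)\to\infty$.*

*(b) If $n\le3r+2$, then for every $p$ and every unbiased level-$\alpha$ test, the infimum of the power over panels consisting entirely of copies of $P^*$ equals $\alpha$.*

We now drop unbiasedness. Consider panels in which at least $s\ge1$ coordinates are copies of $P^*$ and the others are arbitrary members of $\mathcal M_r$. Let $\beta_n(s,p)$ be the supremum, over all level-$\alpha$ tests, of the infimum of the power over these panels.

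**Theorem 4 (Arbitrary tests).** *Fix $n$ and let $p\to\infty$.*

*(a) If $n\ge3r+3$, then $\beta_n(s_p,p)\to1$ when $s_p/\sqrt p\to\infty$, and $\beta_n(s_p,p)\to\alpha$ when $s_p/\sqrt p\to0$.*

*(b) If $n\le3r+2$, there is a sequence with $s_p/\sqrt p\to\infty$ and $\beta_n(s_p,p)\to\alpha$.*

## 4 Performance Analysis

The comparison with WISE at $P^*$ can be made exactly. Expand the product in (2). Only products over disjoint windows survive, and each vanishes when any one of its letters is summed out.

For $r\ge2$, any two observations from $P^*$ are therefore independent. Centered WISE then has mean zero on a panel of copies of $P^*$, for every $n$, every weight and every similarity. For $r=1$, interchanging the letters $1$ and $2$ reverses the sign of $\varepsilon$. An additive similarity that treats the coordinates alike then has centered mean zero on a panel with equally many copies of each sign.

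In contrast, the difference in (3) equals $\pm\varepsilon(2r+2)^{-r-1}$ on the $r2^{r+1}$ nontrivial rotations of words in the support of $N$. It is zero elsewhere. Thus every copy of $P^*$ has

$$
D(P^*)=\frac{r\,2^{r+1}\varepsilon^2}{(2r+2)^{3r+1}}>0 .
$$

This constant is very small for large $r$. The statistic establishes the threshold, and we do not claim that it is efficient at moderate $p$.

## 5 Conclusion

For independent discrete coordinates of Markov order $r$ with positive transitions, an HDLSS guarantee needs no assumption on the sign or shape of the dependence. Unbiased tests provide one exactly when $n\ge3r+3$.

We have not determined the smallest $n$ at which a *biased* test can be consistent when a fixed positive fraction of the coordinates follow a given dependent chain. It is at most $3r+3$. It is at least $2r+2$, because for $n\le2r+1$ the average of (2) over the sign of $\varepsilon$ is uniform. Continuous coordinates and cross-sectional dependence also lie outside our theorems.

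## Supplementary Material

### A Proof of Theorem 1

Fix $w$, with $u$ and $v$ as in Section 2.2. Put $F_0=C_{r+1}(w)$ and $F_1=\sum_xC_{r+2}(wx)$.

Starting from the block $u$, the chain emits $w$ with probability $F_0$. It emits an arbitrary letter followed by $w$ with probability $F_1$. In both cases it returns to the block $u$. Emitting $v$ in place of $w$ omits the last transition, whose probability is $q(w)$. So the word indexed by $(a,b)$ has probability $P(u)F_aF_b/q(w)$, which gives (3).

If $P$ is i.i.d., then $F_0=F_1$. Conversely, suppose that $D(P)=0$, so that

$$
\sum_xC_{r+2}(wx)=C_{r+1}(w)\qquad\text{for all }w. \tag{4}
$$

The two cyclic weights then have the same total mass $Z$. Let $(V_1,\dots,V_{r+2})$ have law $C_{r+2}/Z$.

Both cyclic weights are invariant under rotation. By (4), any $r+1$ of the variables, read in cyclic order, have law $C_{r+1}/Z$. In particular, for $j\in\{r,r+1,r+2\}$, all sets of $j$ variables have the same entropy $H_j$.

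Let $h=-\mathrm E\log q(V_1,\dots,V_{r+1})$. Taking expected logarithms of the two laws gives

$$
H_{r+2}=\log Z+(r+2)h,\qquad H_{r+1}=\log Z+(r+1)h .
$$

Thus $H_{r+2}-H_{r+1}=h$. Also $h=H_{r+1}-H_r+K$, where $K\ge0$ is the mean Kullback–Leibler divergence from the law of $V_{r+1}$ given $V_1,\dots,V_r$ to $q$. Hence, for all $i\neq j$, the conditional mutual information satisfies

$$
0\le I(V_i;V_j\mid\text{the other variables})=2H_{r+1}-H_r-H_{r+2}=-K\le0 .
$$

The joint law is strictly positive, so the conditional law of $V_i$ given all other variables is defined everywhere. By the last display, it does not change when any one of those variables changes. It is therefore constant, and the $V_i$ are independent. Since $K=0$, the transition law $q$ is the law of $V_{r+1}$, whatever the past. Thus $P$ is i.i.d. ∎

### B Proof of Theorem 2

It suffices to take $n=3r+2$. We expand $\phi$ in patterns of ties and show that, after equivalent patterns are merged, those with few ties have coefficient zero. To do so, we construct chains on which a single negative coefficient would dominate.

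Several tools are classical:

- factor graphs (Rauzy, 1983), and in Lemma 1 a finite form of the argument of Morse and Hedlund (1938);
- the sufficiency of transition counts (Diaconis and Freedman, 1980);
- the sign constraint at a vertex of a Newton polytope (Reznick, 1978);
- blow-ups as used in graph limit theory (Lovász, 2012).

#### B.1 Three lemmas on words

A letter that occurs once in a word is a *singleton*. A *padded word* $z$ consists of a *core* with $n$ further singletons on each side. Its *defect* $d(z)$ is its length minus its number of distinct letters.

For $1\le j\le r$, the directed graph $G_j(z)$ has the factors (contiguous subwords) of length $j$ as vertices and those of length $j+1$ as edges. An edge joins its prefix to its suffix and *emits* its last letter. The word $z$ is a walk from a source to a sink. We identify source–sink walks with the words they spell.

Let

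$$
\kappa_j(z)=\#\text{edges}-\#\text{vertices}+1 .
$$

This is the dimension of the space of circulations on $G_j(z)$. It also counts the steps of $z$ that reach an old vertex along a new edge. Let $x(z)$ be the vector of edge counts of $z$ in $G_r(z)$, and let $\omega(z)$ be the number of steps there that use an old edge.

We use two elementary facts.

**(F1)** A vertex containing a singleton has in-degree and out-degree at most one. So a singleton of the core of $z$ has the same $r$ neighbours on each side in every source–sink walk of $G_r(z)$. Likewise, every such walk has the same padding as $z$ and the same $r$ letters next to each padding. No cycle uses an edge that contains padding.

**(F2)** If $\kappa_j(z)=1$, the walk visits new vertices until it closes a directed cycle. It then continues around that cycle for a while, leaves it, and visits only new vertices afterwards.

**Lemma 1.** *We have $d(z)=\sum_{j=1}^r\kappa_j(z)+\omega(z)$. If $\kappa_r(z)\ge2$, then $\kappa_j(z)\ge2$ for all $j\le r$.*

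*Proof.* Let $L(t)$ be the length of the longest factor ending at $t$ that also ends at an earlier position. Then $d$, $\kappa_j$ and $\omega$ count the positions with $L\ge1$, $L=j$ and $L>r$, respectively. This gives the identity.

Since $L(t+1)\le L(t)+1$, the equality $\kappa_j=0$ implies $\kappa_{j+1}=0$. If $\kappa_j=1$, then by (F2) the positions with $L\ge j$ are consecutive and have $L=j,j+1,\dots$. Hence $\kappa_{j+1}\le1$. ∎

In the next two lemmas, $z$ has a core of length at most $3r+2$ and $d(z)\le2r+1$. At most $2r+2$ of its windows of length $r+1$ avoid the padding. Lemma 1 gives

$$
\kappa_r(z)\ge2\quad\Longrightarrow\quad\sum_{j=1}^r\{\kappa_j(z)-2\}+\omega(z)\le1, \tag{5}
$$

and all terms in this sum are nonnegative.

**Lemma 2.** *Let $z'$ be a source–sink walk in $G_r(z)$ that omits a letter $y$ occurring at least twice in $z$. Then $\kappa_r(z')\le1$, and the cycle of $z'$, if there is one, has length at most $r$.*

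*Proof.* Replace the occurrences of $y$ by distinct new letters to obtain $z^\circ$. Then $d(z^\circ)\le2r$, so $\kappa_r(z^\circ)\le2$ by Lemma 1.

The walk $z'$ lies in $G_r(z^\circ)$. Take an edge that contains a new letter. It is used once by $z^\circ$ and never by $z'$. Deleting it leaves the underlying undirected graph connected, because $z'$ still joins the source to the sink. Hence $\kappa_r(z')\le1$.

By (F1), $y$ is not among the first or last $r$ letters of the core. Its occurrences therefore meet at least $r+2$ of the windows that avoid the padding. At most $r$ such windows remain for the cycle. ∎

**Lemma 3.** *The vector $x(z)$ is not a convex combination of vectors $x(z_i)\ne x(z)$, where the $z_i$ are source–sink walks in $G_r(z)$ with the same letter counts as $z$.*

*Proof.* Suppose it is such a combination, with positive weights. Each $\Delta_i=x(z_i)-x(z)$ is a nonzero circulation whose entries sum to zero. If $\kappa_r(z)\le1$, every nonzero circulation is a multiple of a directed cycle, which is impossible. So $\kappa_r(z)\ge2$, and (5) applies.

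Suppose that $\kappa_r(z_i)\ge2$. Since $d(z_i)=d(z)$, both $\omega(z)$ and $\omega(z_i)$ are at most one. The difference $\omega(z_i)-\omega(z)$ is the number of edges that $z_i$ misses. Thus $\Delta_i=\mathbf 1_e-\mathbf 1_{e'}$ for two distinct edges. As there are no parallel edges, both must be loops. Distinct loops emit distinct letters, which contradicts the equality of letter counts.

Hence $\kappa_r(z_i)\le1$. In particular $z_i$ misses an edge, so it repeats an edge, and $\kappa_r(z_i)=1$. By (F2), its repeated steps are consecutive steps along its cycle. By (5), two cases remain.

*Case 1: $(\kappa_r(z),\omega(z))=(2,0)$.* The circulations with sum zero form a line, so we may assume that $\Delta_2=-\theta\Delta_1$ with $\theta>0$. All negative entries of $\Delta_1$ and $\Delta_2$ equal $-1$. Thus $\theta$ and $1/\theta$ are integers, and

$$
\Delta_1=\mathbf 1_{A_1}-\mathbf 1_{A_2},
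$$

where $A_i$ is the set of edges repeated by $z_i$. These sets are disjoint, have a common size $s$, and emit the same letter counts. Each is a directed path or cycle. Since $\Delta_1$ is a circulation, they are either two paths with the same endpoints or two cycles.

Suppose first that they are such paths, or cycles with a common vertex. Read from the common start, they emit distinct words with equal letter counts and the same last $\min(s,r)$ letters. So $s\ge r+2$. This requires $2r+4$ edges that avoid the padding, which is too many.

Otherwise they are vertex-disjoint cycles. They are then the only cycles of the graph, and $z$ traverses each in one piece. So $z$ has two factors of length $r+s$ and period $s$, whose periods have equal letter counts. If the factors shared $s-1$ positions, the two cyclic words would coincide. Hence together they cover at least

$$
2(r+s)-(s-2)=2r+s+2
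$$

positions, using at most $s$ letters. This gives $d(z)\ge2r+2$, a contradiction.

*Case 2: $(\kappa_r(z),\omega(z))$ is $(2,1)$ or $(3,0)$.* Now $\kappa_j(z)=2$ for all $j<r$. Fix $i$. Let $j\ge1$ be the smallest integer for which $z_i$ and $z$ have different counts of factors of length $j+1$. The difference of these counts is a nonzero function on the edges of $G_j(z)$. It sums to zero over the edges leaving any vertex, and over those entering any vertex.

We claim that $\kappa_j(z)\ne2$. The support of the difference has at least two tails. Each tail has out-degree at least two, and each head has in-degree at least two. Moreover,

$$
\kappa_j(z)=\sum_{v\ne\text{sink}}\{\operatorname{outdeg}(v)-1\}.
$$

If $\kappa_j(z)=2$, there are exactly two branching vertices, and all their outgoing edges lie in the support. Consider the vertex that $z$ enters on its last departure from a branching vertex. The route from there to the sink is forced, so $z$ visits this vertex only once. This contradicts its in-degree and proves the claim.

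It follows that $(\kappa_r(z),\omega(z))=(3,0)$ and that $j=r$ for every $i$. The walks $z_i$ and $z$ thus have equal vertex counts, so $\kappa_r(z_i)+\omega(z_i)=3$ and $\omega(z_i)=2$.

The positive part of $\Delta_i$ therefore consists of two consecutive steps $v_1\to v_2\to v_3$ of the cycle of $z_i$. Viewed as a matrix indexed by tails and heads, $\Delta_i$ has zero row and column sums. So the two steps use different edges, and the cycle is not a loop. The negative entries must then be at $v_1\to v_3$ and $v_2\to v_2$.

Thus every $\Delta_i$ is negative on some loop and positive on none. No positive combination of the $\Delta_i$ can vanish, a contradiction. ∎

#### B.2 Expansion in patterns

A *pattern* $\sigma$ is a partition of $\mathbb Z$, taken up to translation, in which all but finitely many points are singletons. By its *blocks* we mean the parts of size at least two. Its *type* is the multiset of block sizes. Its *defect* is $\sum_J(|J|-1)$, summed over the blocks $J$. Its *span* is the length of the shortest interval containing all blocks. A pattern can be written as a padded word whose core is that interval.

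For a stationary chain $P$ and a set $B$ of states, let $t_\sigma(P,B)$ be the probability that the series is constant on each block of $\sigma$, with a value in $B$. We omit $B$ when it is the whole state space. Möbius inversion on the partitions of $\{1,\dots,n\}$ gives

$$
\mathrm E_P\phi=\sum_\sigma c(\sigma)t_\sigma(P),
$$

where $c(\sigma)=0$ if the span exceeds $n$.

For an i.i.d. law with marginal $\pi$, we have $t_\sigma=\prod_J\sum_a\pi_a^{|J|}$. The power sums of degrees $2,\dots,n$ are algebraically independent on a simplex with at least $n$ vertices. Therefore

$$
\text{the coefficients of each type sum to zero.} \tag{6}
$$

We next show that

$$
\sum_\sigma c(\sigma)t_\sigma(P,B)\ge0 \tag{7}
$$

for every stationary finite-state chain of order $r$, with zero transitions allowed, and every $B$.

First, mix the $(r+1)$-dimensional marginal with a small multiple of the uniform law. This defines members of $\mathcal M_r$ whose word probabilities converge to those of $P$, so $\mathrm E_P\phi\ge0$. Next, attach an independent uniform tag to each occurrence of a letter outside $B$. The result is again a chain of order $r$. Letting the number of tags diverge gives (7).

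Call the pair $(P,B)$ *balanced* if

$$
P(uu)=\sum_xP(uxu)\qquad\text{for all }u\in B^r .
$$

The uniform i.i.d. law $U$ on $A_*$ is balanced with $B=A_*$. So is $P^*$. Indeed, $N$ vanishes on every window of $uu$. In $uxu$ every window contains $x$, so the nonconstant terms of (2) sum to zero over $x$.

Call two patterns *equivalent* if they have the same type and their functions $t_\sigma$ agree on all balanced pairs. There are two sources of equivalence.

- Deleting a singleton $y$ from a factor $uyu$, with $u$ of length $r$, gives an equivalent pattern of smaller span. This follows from balance and the Markov property. We call a pattern without such a factor *reduced*.
- Two padded words with the same source and the same edge counts give equivalent patterns. They have equal probabilities under every substitution of states for their letters.

In each equivalence class, move all coefficients to one representative of minimal span. This preserves (6), and it preserves the sum in (7) on balanced pairs. From now on, $c$ is supported on these representatives, which are reduced.

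**Proposition 1.** *Every pattern of defect at most $2r+1$ has $c(\sigma)=0$.*

This proposition implies Theorem 2. A pattern of span at most $n$ and defect at least $2r+2$ splits $n=3r+2$ positions into at most $r$ parts. On the corresponding event, every window of length $r+1$ has a repeated letter. By (2), $t_\sigma(P^*)=t_\sigma(U)$. Hence $\mathrm E_{P^*}\phi=\mathrm E_U\phi=0$.

#### B.3 Proof of Proposition 1

Suppose the proposition fails. Among the patterns with nonzero coefficient, first minimize the defect, then minimize the number of blocks, and then maximize $\sum_J|J|^2$. Call the first two values $d\le2r+1$ and $b$.

All three quantities depend only on the type. By (6), we can choose an extremal pattern $z$ with

$$
c(z)<0 .
$$

Write $z$ as a padded word, and put $G=G_r(z)$. Call its $b$ repeated letters *colours* and its singletons *blanks*. Let $M_a$ be the multiplicity of the colour $a$.

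**Step 1: a family of balanced chains.** Fix positive numbers $\lambda_e$ for the edges $e$ of $G$, positive numbers $\delta$ and $\eta$, and positive integers $R$ and $m$. Let $B$ consist of $mR^{n^2-M_a^2}$ *atoms* of each colour $a$.

We define a weighted graph whose edges are words of length $r+1$.

- A *faithful lift* of an edge $e$ of $G$ replaces each colour by an atom of that colour, using equal atoms for equal colours. Each faithful lift gets the factor $\lambda_e$.
- Every other word in $B^{r+1}$ gets the factor $\delta$.
- An edge that emits an atom of colour $a$ gets the additional factor $\eta R^{2M_a}/m$.

For $u\in B^r$ and $x\in B$, let $W(u)$ and $W(ux)$ be the weights of the closed walks spelling $uu$ and $uxu$. Then $\sum_{x\in B}W(ux)\le C\eta W(u)$. Here and below, $C$ does not depend on $m$ or $\eta$.

Take $\eta$ small. For each $u\in B^r$, introduce a new letter $s_u$ and add the closed walk $us_uu$, with total weight

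$$
W(u)-\sum_{x\in B}W(ux)\in[0,W(u)].
$$

There is no closed walk $uyu$ with $y$ a blank, by (F1) and because $z$ is reduced. So at each $u\in B^r$, the closed walks of lengths $r$ and $r+1$ have equal total weight.

Consider the source–sink walks that contain $j$ occurrences of atoms, at least $i$ of which repeat an earlier atom. Their total weight is at most

$$
C^{j+1}\eta^j(j^2/m)^i. \tag{8}
$$

To see this, delete the letters $s_u$. This operation does not decrease the weight and is at most $2^j$-to-one. The resulting walk has length $O(j+1)$. Each atom contributes a factor $O(\eta/m)$. It has $O(m)$ possible values in general, and at most $j$ if it is a repeat. There are at most $j^i$ ways to designate $i$ repeats. This proves (8), and the total weight is finite for small $\eta$.

Keep only the vertices that lie on source–sink walks. Let $h(v)$ be the total weight of the walks from $v$ to the sink. Move along an edge $v\to v'$ with probability equal to its weight times $h(v')/h(v)$. On reaching the sink, restart with the left padding.

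This defines an irreducible chain on blocks of length $r$. Let $P$ be the associated stationary chain of order $r$. Each excursion has probability proportional to its weight. The factors $h$ cancel on closed walks that avoid the padding, so $(P,B)$ is balanced.

**Step 2: passing to the limit.** The padding separates the atoms of successive excursions by more than $n$ positions. Thus (7) becomes

$$
\sum_{\xi}\operatorname{weight}(\xi)\,\Phi(\xi)\ge0 .
$$

Here $\xi$ ranges over source–sink walks. The quantity $\Phi(\xi)$ is the sum of $c(\sigma)$ over all placements of patterns $\sigma$ in which each block carries a single atom of $\xi$. The empty pattern has coefficient zero by (6), so $|\Phi(\xi)|\le Cj$ when $\xi$ has $j$ occurrences of atoms.

Let $\tau$ be the pattern of equal atoms in $\xi$. By minimality of $d$, we have $\Phi(\xi)=0$ if $\tau$ has defect below $d$, and $\Phi(\xi)=c(\tau)$ if it has defect $d$. In the latter case, walks that use a letter $s_u$ contribute nothing, since their patterns are not reduced. By (8), walks of larger defect contribute $O(m^{-d-1})$.

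We take three limits in order. The bound (8) justifies the first two.

1. Multiply by $m^d$ and let $m\to\infty$. Only defect $d$ remains.
2. Divide by $\eta^{d+b}$ and let $\eta\to0$. By minimality of $b$, only walks with exactly $b$ blocks and no unrepeated atom remain.
3. Let $\delta\to0$. Only faithful lifts remain.

We obtain

$$
\sum_{(z',\tau)}c(\tau)\,\lambda^{x(z')}\prod_{J}R^{\,n^2-M_{a(J)}^2+2M_{a(J)}|J|}\ \ge 0, \tag{9}
$$

where $\lambda^x=\prod_e\lambda_e^{x_e}$.

In this finite sum, $z'$ is a source–sink walk in $G$. The pattern $\tau$ has defect $d$ and partitions the coloured positions of $z'$ into $b$ blocks $J$, each of a single colour $a(J)$. By faithfulness, equal colours at distance at most $r$ belong to the same block.

The exponent of $R$ in a term of (9) is

$$
bn^2+\sum_J|J|^2-\sum_J\big(|J|-M_{a(J)}\big)^2 .
$$

If $c(\tau)\ne0$, this is at most $bn^2+\sum_aM_a^2$, by the choice of $z$. The pair consisting of $z$ and its own pattern attains the bound. Letting $R\to\infty$ gives

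$$
\sum_{(z',\tau)\in\mathcal Z}c(\tau)\lambda^{x(z')}\ge0\qquad\text{for all }\lambda>0, \tag{10}
$$

where $\mathcal Z$ is the set of pairs with $c(\tau)\ne0$ that attain the bound. In each such pair, $|J|=M_{a(J)}$ for every block, and the core of $z'$ has length at most $n$.

**Step 3: each colour carries exactly one block.** Suppose this fails for a pair in $\mathcal Z$. There are $b$ blocks and $b$ colours, so some colour is omitted and another colour $a$ carries at least two blocks.

The graph $G$ has at most $M_a$ edges that emit $a$, whereas $z'$ emits $a$ at least $2M_a$ times. So one of these edges is repeated. By Lemma 2, it lies on the only cycle of $z'$, and this cycle has length at most $r$.

By (F2), successive occurrences of $a$ emitted on the cycle are at distance at most $r$. They therefore all belong to one block. A second block of colour $a$ must be emitted by $M_a$ distinct edges off the cycle. Then $G$ has more than $M_a$ edges that emit $a$, a contradiction.

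**Step 4: no blank is repeated.** Suppose that a blank $y$ occurs twice in $z'$. No edge of $G$ contains $y$ twice, so the two occurrences are at distance at least $r+1$. By (F1), both are flanked by the same two blocks of length $r$ as in $z$. These blocks are visited twice, so they contain no padding.

The core of $z'$ therefore has length at least $3r+2$. Equality forces the two flanking blocks to coincide. Then $z$ contains a factor $uyu$, which is impossible because $z$ is reduced.

**Step 5: isolating the coefficient.** By Steps 3 and 4, in every pair of $\mathcal Z$ the pattern $\tau$ is the pattern of the word $z'$. This word has the same colour counts as $z$ and uses each blank at most once.

If $x(z)$ is a convex combination of such vectors $x(z')$, then every word with positive weight uses every blank. It therefore has the same letter counts as $z$. By Lemma 3, $x(z)$ is a vertex of the convex hull of the exponents in (10).

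Let $\log\lambda$ tend to infinity in a direction that exposes this vertex. Then

$$
\sum_{(z',\tau)\in\mathcal Z:\ x(z')=x(z)}c(\tau)\ge0 .
$$

Every pattern in this sum is equivalent to $z$, and only the representative $z$ has a nonzero coefficient. The sum is thus a positive multiple of $c(z)<0$. This contradiction proves Proposition 1 and Theorem 2. ∎

### C Proofs of Theorems 3 and 4

#### C.1 Proof of Theorem 3

(a) The $B_k$ are independent, with success probabilities $1/2+D(P_k)/4$. By Theorem 1, these all equal $1/2$ under $\mathsf H_0$. Otherwise they are all at least $1/2$, and one is larger. This gives the size and strict unbiasedness. Since $\operatorname{var}(\sum_kB_k)\le p/4$ and the critical value is $p/2+O(\sqrt p)$, Chebyshev's inequality gives consistency.

(b) Let $\psi$ be unbiased. Every null panel is a limit, in total variation on $n$ time points, of non-null panels. So $\psi$ has power exactly $\alpha$ under $\mathsf H_0$ and at least $\alpha$ everywhere.

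Average $\psi$ over independent permutations of $\{1,\dots,K\}$ in the $p$ coordinates. On data with entries at most $K$, the average depends only on the $p$ patterns of ties. There are finitely many such patterns, so a subsequence converges as $K\to\infty$. The limit $\bar\psi$ is label-invariant in each coordinate. Its power is again $\alpha$ under $\mathsf H_0$ and at least $\alpha$ everywhere.

We claim that $\bar\psi$ has power $\alpha$ whenever the first $j$ coordinates have law $P^*$ and the others have arbitrary i.i.d. laws. This holds for $j=0$. Given the claim for $j$, integrate $\bar\psi-\alpha$ over all coordinates except the $(j+1)$th. The resulting function satisfies the assumptions of Theorem 2, which gives the claim for $j+1$.

For $j=p$, the power of $\bar\psi$ is a limit of averages of powers of $\psi$ at panels of copies of $P^*$. The infimum of those powers is therefore $\alpha$. ∎

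#### C.2 Proof of Theorem 4

The constant test shows that $\beta_n\ge\alpha$. We use the standard bound

$$
\mathrm{TV}(Q_1^{\otimes p},Q_0^{\otimes p})\le\tfrac12\big(e^{p\chi^2(Q_1,Q_0)}-1\big)^{1/2}. \tag{11}
$$

(a) On the alternative, $\sum_kD(P_k)\ge s_pD(P^*)$. So the first assertion follows from Theorem 3(a).

For the second, give each coordinate independently the law $P^*$ with probability $f=2\max(s_p,p^{1/4})/p$, and the law $U$ otherwise. With probability tending to one, at least $s_p$ coordinates have law $P^*$. The one-coordinate divergence from $U$ is $O(f^2)=o(1/p)$, and (11) applies.

(b) Let $T(P)$ be the law of the partition of $\{1,\dots,n\}$ given by ties. Let $\mathcal K$ be the closed convex cone generated by the vectors $T(P)$ for $P\in\mathcal M_r$ and the vectors $-T(P)$ for i.i.d. $P$. By Theorem 2, every linear functional that is nonnegative on $\mathcal K$ vanishes at $T(P^*)$. By separation, $-T(P^*)\in\mathcal K$.

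Fix $\eta>0$. There are therefore finitely supported nonnegative measures $\nu_1$ on $\mathcal M_r$ and $\nu_0$ on the i.i.d. laws such that

$$
\nu_1(\{P^*\})\ge1,\qquad\Big\|\int T\,d\nu_1-\int T\,d\nu_0\Big\|_1\le\eta .
$$

Their total masses differ by at most $\eta$. Adding mass at an i.i.d. law, we may assume that they have a common mass $W$ and that the norm is at most $2\eta$.

Let $I$ be the uniform i.i.d. law on $n$ letters. It gives each partition probability at least $n^{-n}$. Put $f=(\eta p)^{-1/2}$, and take $p$ so large that $fW\le1/2$.

For $i=0,1$, draw the laws of the coordinates independently from

$$
(1-fW)\delta_I+f\nu_i .
$$

Then relabel each coordinate by an independent uniform permutation of a common finite alphabet. Given its partition, a coordinate has the same conditional law in the two experiments. Hence the one-coordinate laws satisfy

$$
p\,\chi^2(Q_1,Q_0)\le p\cdot2n^n(2\eta f)^2=8n^n\eta .
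$$

For $i=0$, every panel satisfies $\mathsf H_0$. For $i=1$, the panel has at least $\frac12\sqrt{p/\eta}$ copies of $P^*$ with probability tending to one. By (11),

$$
\limsup_{p\to\infty}\beta_n\Big(\big\lfloor\tfrac12\sqrt{p/\eta}\big\rfloor,\,p\Big)\le\alpha+\tfrac12\big(e^{8n^n\eta}-1\big)^{1/2}.
$$

Letting $\eta=\eta_p\to0$ sufficiently slowly completes the proof. ∎

## References

Browning, M. and J. M. Carro (2014). Dynamic binary outcome models with maximal heterogeneity. *Journal of Econometrics* 178, 805–823.

Chang, J., J. He, W. Li, and C. Lin (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.

Chang, J., Q. Yao, and W. Zhou (2017). Testing for high-dimensional white noise using maximum cross-correlations. *Biometrika* 104, 111–127.

Diaconis, P. and D. Freedman (1980). de Finetti's theorem for Markov chains. *Annals of Probability* 8, 115–130.

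Higgins, A. and K. Jochmans (2023). Identification of mixtures of dynamic discrete choices. Toulouse School of Economics Working Paper 1272.

Hoeffding, W. (1948). A non-parametric test of independence. *Annals of Mathematical Statistics* 19, 546–557.

Kasahara, H. and K. Shimotsu (2009). Nonparametric identification of finite mixture models of dynamic discrete choices. *Econometrica* 77, 135–175.

Li, M., Y. Xu, and Z. Zhou (2026). Testing for serial independence via auto Hilbert–Schmidt independence criterion. arXiv:2605.22025.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: An algebraic approach. arXiv:2506.08259.

Morse, M. and G. A. Hedlund (1938). Symbolic dynamics. *American Journal of Mathematics* 60, 815–866.

Rauzy, G. (1983). Suites à termes dans un alphabet fini. *Séminaire de Théorie des Nombres de Bordeaux* 1982–1983, exposé 25.

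Reznick, B. (1978). Extremal PSD forms with few terms. *Duke Mathematical Journal* 45, 363–374.

Zhu, Q., M. Liu, Y. Han, and D. Zhou (2025). WISE: A weighted similarity aggregation test for serial independence. arXiv:2509.05678.
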